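# Easy and difficult objective functions for cuts with several sets of weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min Cut with weights of both signs is polynomially solvable when the negative edges have matching number $O(\log n)$. We add to its objective a function $g$ of the weights of the cut under a fixed number of further integer weightings. For every fixed piecewise linear $g$, with pieces defined by inequalities and congruences, we show that the $s$-$t$ problem either stays polynomial on these graphs or is strongly NP hard, and we say which. In particular, on these graphs a minimum cut with a prescribed number of edges modulo any fixed integer can be found in polynomial time. The easy cases come from a general theorem: a submodular function can be minimized in polynomial time subject to a fixed number of conditions $Q(S)\ne0$, where the $Q$ are polynomials of fixed degree over arbitrary, possibly different, fields. This includes polynomial congruences of fixed degree and modulus. The exponent of the running time is very large.

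Let $G=(V,E)$ be an undirected graph with $n$ nodes and rational edge weights $w$ of either sign. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. *Min Cut* asks for a cut of least weight, and is Max Cut with the signs reversed. *Min Proper Cut* admits only nonempty cuts, and *Min $s$-$t$ Cut* only cuts separating two given nodes. Let $\nu$ be the largest size of a matching of negative edges. McCormick, Rao and Rinaldi [12] showed that these problems are polynomial on classes with $\nu=O(\log n)$, which they call *nearly positive*. They become strongly NP hard once $\nu$ may be a fixed root of $n$.

Each application in [12] attaches a second quantity to a cut: the demand crossing it, a second weight, or the prescribed pairs that it separates. That quantity is folded into $w$, which is possible when it can be made to enter linearly. We ask what happens otherwise. Fix a function $g:\mathbb Z^q\to\mathbb Q\cup\{\infty\}$, and let each edge also carry a vector $d_e\in\mathbb Z^q$, of arbitrary signs and magnitudes. The problem *Min Cut$(g)$* is to minimize
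$$w(\delta(S))+g\big(d(\delta(S))\big)$$
over the $s$-$t$ cuts. Infinite values of $g$ express side constraints.

Earlier work mostly concerns conditions on the nodes of $S$. Padberg and Rao [18] found minimum odd cuts, and Barahona and Conforti [1] minimum even cuts. These results were extended to submodular functions on triple families [11] and parity families [9], and recently to complements of hierarchical lattices [13]. Nägele, Sudakov and Zenklusen [16] handled a fixed number of linear congruences modulo a fixed prime power, and left other moduli open. For those moduli there is a randomized approximation scheme for cuts [17], and an algorithm for feasibility over a lattice [14]. Gopi observed that the method of [16] fails for them (see [16]). Brakensiek, Gopi and Guruswami [4] showed that the analogous problem for Horn formulas is not polynomial under the Exponential Time Hypothesis, and proposed a route to the same conclusion for submodular functions.

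A condition on the *edges* of a cut is quadratic in the incidence vector of $S$. It cannot simply be linearized, because the solutions of $z=xy$ do not form a lattice. Our main result treats polynomial conditions of any fixed degree, over several fields at once. The linear congruences left open in [16] are its degree-one case. The algorithm is the partial enumeration of [9, 16], and over a single field their analysis adapts easily. The difficulty is to mix characteristics, as in $|\delta(S)|\equiv1\pmod 6$, or in a congruence combined with a forbidden value.

The next section states this result and applies it to nearly positive graphs, and the following two sections prove it. We then give the hardness results, classify all piecewise linear $g$, and close with applications.

## Min cut with polynomial side conditions

Let $N$ be a finite set. A real function $f$ on its subsets is *submodular* if $f(S\cap T)+f(S\cup T)\le f(S)+f(T)$ for all $S,T$. A *polynomial of degree at most $k$* is a function
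$$Q(S)=\sum_{Y\subseteq S,\ |Y|\le k}a_Y,$$
that is, a multilinear polynomial in the incidence vector $x$ of $S$. Fixing, identifying or complementing variables does not raise the degree. The weight of $\delta(S)$ has degree at most two, since the edge $\{u,v\}$ is counted by $x_u+x_v-2x_ux_v$.

For positive integers $k$ and $r$, a *$(k,r)$-family* is a family
$$\mathcal F=\{S\subseteq N:\ Q_1(S)\ne0,\dots,Q_r(S)\ne0\},$$
where each $Q_i$ is a polynomial of degree at most $k$ over a field of its own.

**Theorem 1.** *For all $k,r$ there is an integer $D=D(k,r)$ with the following property. Let $f$ be submodular, let $\mathcal F$ be a $(k,r)$-family, and let $W\in\mathcal F$. Suppose that $f(S)\ge f(W)$ for every $S\in\mathcal F$ contained in $W$. Then there is $B\subseteq W$ with $|B|\le D$ such that $f(S)\ge f(W)$ whenever $B\subseteq S\subseteq W$, whether or not $S\in\mathcal F$.*

We derive the consequences first. Call $\varphi:2^N\to\mathbb R\cup\{\infty\}$ *$(k,r)$-tame* if every $W$ with $\varphi(W)<\infty$ belongs to a $(k,r)$-family on which $\varphi\le\varphi(W)$. An example is the function that is zero on a union of $(k,r)$-families and infinite elsewhere.

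**Theorem 2.** *Fix $k,r$. If $f$ is submodular and $\varphi$ is $(k,r)$-tame, both given by value oracles, then $f+\varphi$ can be minimized in polynomial time. More precisely, some optimal set is the smallest minimizer of $f$ on $\{S:B^+\subseteq S\subseteq N\setminus B^-\}$, for some disjoint $B^+,B^-$ of size at most $D$.*

*Proof.* We may assume that the optimum is finite. Let $W$ be an inclusionwise minimal optimal set, and let $\mathcal F\ni W$ be a $(k,r)$-family on which $\varphi\le\varphi(W)$. Then $f(S)\ge f(W)$ on $\mathcal F$, strictly if $S\subsetneq W$.

For small $\varepsilon>0$, Theorem 1 applies to $f(S)+\varepsilon|S|$. It gives $B^+\subseteq W$ such that $f(S)>f(W)$ for $B^+\subseteq S\subsetneq W$. Applied to the complements, it gives $B^-\subseteq N\setminus W$ such that $f(S)\ge f(W)$ for $W\subseteq S\subseteq N\setminus B^-$. For $B^+\subseteq S\subseteq N\setminus B^-$ we get
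$$f(S)\ge f(S\cap W)+f(S\cup W)-f(W)\ge f(S\cap W)\ge f(W),$$
and the last inequality is strict unless $S\supseteq W$. So $W$ is the smallest minimizer. There are $O(|N|^{2D})$ pairs to try, each requiring an ordinary submodular minimization [11]. □

The list of candidate sets depends on $f$, $k$ and $r$ only. Congruences fit this framework by a standard device (compare [2]).

**Lemma 3.** *Let $P$ be an integer polynomial of degree at most $k$, and let $m\ge2$. The sets $S$ with $P(S)\equiv0\pmod m$ form a $(km,m)$-family.*

*Proof.* It suffices to give one polynomial for each maximal prime power $p^\alpha$ dividing $m$. Replace the coefficients of $P-1$ by their nonnegative residues modulo $p^\alpha$. The result $P'$ is a sum of monomials, with repetitions. The function $\binom{P'(S)}{p^\alpha-1}$ is an elementary symmetric polynomial in these monomials, so its degree is less than $km$. By Lucas' theorem it is nonzero modulo $p$ exactly when $P'(S)\equiv-1\pmod{p^\alpha}$. □

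**Theorem 4.** *Fix $k,r$. On a nearly positive class of graphs, $w(\delta(S))+\varphi(S)$ can be minimized in polynomial time for every $(k,r)$-tame $\varphi$ given by a value oracle. The minimum may be taken over all cuts, proper cuts or $s$-$t$ cuts.*

*Proof.* The last two variants add the rational condition $|\delta(S)|\ne0$ or $x_s-x_t\ne0$, so it is enough to treat the first. As in [12], let $M$ be a set of at most $2\nu$ nodes covering the negative edges, and try all possibilities for $S\cap M$. Once $S\cap M$ is fixed, the cut weight is a nonnegative cut function on $V\setminus M$ plus an affine function, and hence is submodular. The restriction of $\varphi$ is still tame, so Theorem 2 applies. □

## Polynomials on lattices

A *closure system* is a family of sets that is closed under intersection and has a largest member. A *lattice* is a nonempty family closed under union and intersection. We write $\mathcal L[A,B]$ for the members of $\mathcal L$ between $A$ and $B$.

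Let $\mathcal C$ be a closure system. For a subset $Y$ of its largest member, let $\langle Y\rangle_{\mathcal C}$ be the smallest member containing $Y$; we say that $Y$ *generates* it. The *rank* of a member is the least size of a generating set. In a lattice, $\langle Y\cup Y'\rangle=\langle Y\rangle\cup\langle Y'\rangle$.

Let $\deg(Q,\mathcal C)$ be the least degree of a polynomial that agrees with $Q$ on $\mathcal C$, or $-\infty$ if $Q$ vanishes on $\mathcal C$. The *coefficient* $\hat Q(I)$ of $I\in\mathcal C$ is the sum of the $a_Y$ with $\langle Y\rangle=I$. For $S\in\mathcal C$,
$$Q(S)=\sum_{I\in\mathcal C,\ I\subseteq S}\hat Q(I).$$
By induction, $\hat Q(I)$ is a fixed integer combination of the values of $Q$ on the members contained in $I$.

**Lemma 5.** *(a) $\deg(Q,\mathcal C)$ is the largest rank of a member with nonzero coefficient. (b) If $Q$ has degree at most $k$ and does not vanish on $\mathcal C$, then $Q$ is nonzero at some member of rank at most $k$.*

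*Proof.* Polynomials that agree on $\mathcal C$ have the same coefficients, so a member with nonzero coefficient has rank at most $\deg(Q,\mathcal C)$. Conversely, on $\mathcal C$ the indicator of $I\subseteq S$ is the monomial of any generating set of $I$. This gives (a). For (b), take a minimal member with nonzero coefficient. □

If $f$ is submodular on a lattice, call a member *closed* when no larger member has a smaller value. The next lemma is the uncrossing argument of [9, 16].

**Lemma 6.** *The closed sets form a closure system containing the largest member of the lattice. The smallest closed set containing $Y$ minimizes $f$ among the members containing $Y$.*

*Proof.* The largest member is trivially closed. If $X$ is closed, then $f(T\cap X)\le f(T)+f(X)-f(T\cup X)\le f(T)$ for every member $T$. Using this twice shows that the intersection of two closed sets is closed. A minimizer among the members containing $Y$ is closed. It therefore contains the smallest closed set containing $Y$, whose value is no larger. □

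Over a single field, Lemmas 5(b) and 6, applied to the product $Q_1\cdots Q_r$, already prove Theorem 1 with $D=kr$. Over several fields Lemma 5(b) has no analogue for closure systems [2, 4]. It does have one for lattices, by a Ramsey argument of the kind used in [3].

We use two theorems from [10].

- *Disjoint unions.* Given $r$ and $l$, if the nonempty subsets of a large enough set are coloured with $r$ colours, then there are $l$ disjoint nonempty subsets whose nonempty unions all have the same colour.
- *Product Ramsey.* Given $r$, $M$ and a number of colours, let $J_1,\dots,J_r$ be large enough disjoint sets, and colour the subsets of their union. Then there are $J_i'\subseteq J_i$ of size $M$ such that the colour of $X\subseteq\bigcup J_i'$ depends only on the numbers $|X\cap J_i'|$. (The usual statement is applied once for each vector of these numbers.)

**Lemma 7.** *There is $\beta=\beta(k,r)$ such that a $(k,r)$-family containing a member of a lattice contains one of rank at most $\beta$.*

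*Proof.* Let $X$ be a minimal member of the lattice that belongs to the family, and let $Y$ be a smallest generating set of $X$. The sets $X_y=X\setminus\langle Y\setminus\{y\}\rangle$, $y\in Y$, are nonempty and pairwise disjoint. Removing any collection of them from $X$ leaves a member of the lattice. By minimality, we can therefore colour each nonempty $J\subseteq Y$ by an index $i$ with $Q_i(X\setminus\bigcup_{y\in J}X_y)=0$.

If $Y$ is large, there are $k+1$ disjoint nonempty subsets of $Y$ whose nonempty unions all have the same colour $i$. Then $Q_i$ restricts to a polynomial of degree at most $k$ in $k+1$ Boolean variables that is nonzero only at the origin. But such a function has degree $k+1$. □

**Lemma 8.** *Let $Z_0\subseteq Z$ and $R_1,\dots,R_h$ be members of a lattice $\mathcal L$, and let $P_1,\dots,P_h$ be polynomials of degree at most $k$ over any fields. There is $Y_0\subseteq Z$ with $|Y_0|\le\beta(k,h)$ such that $Z'=Z_0\cup\langle Y_0\rangle$ satisfies, for every $j$,*
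$$\deg(P_j,\mathcal L[Z',Z'\cup R_j])\ge\deg(P_j,\mathcal L[Z,Z\cup R_j]).$$

*Proof.* Put $\mathcal K_j=\mathcal L[Z,Z\cup R_j]$ and $\rho_j=\deg(P_j,\mathcal K_j)$, and ignore the indices with $\rho_j=-\infty$. By Lemma 5(a), choose $I_j\in\mathcal K_j$ of rank $\rho_j$ with nonzero coefficient.

For $X\in\mathcal L[Z_0,Z]$, let $C_j(X)$ be the coefficient of $I_j$ for the function $T\mapsto P_j(T\cap(X\cup R_j))$ on $\mathcal K_j$. It is a fixed integer combination of values of this function, so $C_j$ is a polynomial of degree at most $k$ in $X$. Also $C_j(Z)\ne0$. Lemma 7, applied to $\mathcal L[Z_0,Z]$, gives $Z'$ of the required form with all $C_j(Z')\ne0$.

Thus $T\mapsto P_j(T\cap(Z'\cup R_j))$ has degree at least $\rho_j$ on $\mathcal K_j$. It evaluates $P_j$ only on $\mathcal L[Z',Z'\cup R_j]$, and the inequality follows. □

The next lemma finds one small set that serves a whole chain of lattices, however long.

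**Lemma 9.** *Let $\mathcal K_0\subseteq\dots\subseteq\mathcal K_l$ be lattices with the same largest member $U$. Let $Q$ have degree at most $k$, with $\deg(Q,\mathcal K_0)=\rho\ge0$. There is $Y\subseteq U$ with $|Y|\le k$ such that, for every $i$ and every $A\in\mathcal K_i$ containing $Y$, the degree of $Q$ on $\{X\in\mathcal K_i:X\subseteq A\}$ is at least $\rho$.*

*Proof.* Each $\mathcal K_i$ partitions the sets $Y\subseteq U$ of size at most $k$ according to the member that they generate. Each partition refines the preceding one. By Lemma 5(a), some block of the first partition has $\sum a_Y\ne0$ and generates a member $I_0$ of rank $\rho$. A block with nonzero sum contains a block of the next partition with nonzero sum. Follow such blocks to the last partition, and take $Y$ in the final block.

For every $i$, the member $I_i=\langle Y\rangle_{\mathcal K_i}$ has nonzero coefficient. Its rank is at least $\rho$, because any set generating it also generates $I_0$ in $\mathcal K_0$. Both facts persist when $\mathcal K_i$ is restricted to the subsets of $A\supseteq I_i$, and Lemma 5(a) applies. □

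A nonnegative submodular function $c$ satisfies
$$c(X\cup X')\le c(X)+c(X'),\qquad c(X\cap X')\le c(X)+c(X').\tag{1}$$
We call $c(X)$ the *cost* of $X$. A lattice generated by cheap sets, through unions and intersections, may have very expensive members. These are not needed to detect a polynomial.

**Lemma 10.** *Let $c\ge0$ be submodular on a lattice $\mathcal K$. Suppose that $\mathcal K$ is generated by members of cost at most $\theta$, and that its smallest and largest members also have cost at most $\theta$. If $Q$ has degree at most $k$ and does not vanish on $\mathcal K$, then $Q(T)\ne0$ for some $T\in\mathcal K$ with $c(T)\le k^2\theta$.*

*Proof.* By Lemma 5(b), $Q(I)\ne0$ for some $I=\langle Y\rangle$ with $|Y|\le k$. If $Y$ is empty, take $T=I$. Otherwise let $U$ be the largest member of $\mathcal K$. Apply Lemmas 6 and 5(b) to the complements in $U$ of the members of $\mathcal K[I,U]$. They give $Y'\subseteq U\setminus I$ with $|Y'|\le k$, and a set $T$ with $Q(T)\ne0$ that minimizes $c$ among the members of $\mathcal K[I,U]$ avoiding $Y'$.

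It remains to exhibit one such member of cost at most $k^2\theta$. If $Y'$ is empty, take $U$. Otherwise let $y\in Y$ and $y'\in Y'$. Since $I$ contains $y$ but not $y'$, so does one of the sets generating $\mathcal K$, say $T_{yy'}$. By (1), the set $\bigcup_y\bigcap_{y'}T_{yy'}$ will do. □

The last lemma says that different characteristics can be satisfied independently, given enough choice.

**Lemma 11.** *There is a positive integer $\gamma=\gamma(k,r)$ with the following property. Let $J_1,\dots,J_r$ be disjoint sets of size $\gamma$. Let $Q_1,\dots,Q_r$ be polynomials of degree at most $k$ on the subsets of their union, over pairwise different prime fields. If $Q_i(\{j\})\ne0$ for all $i$ and all $j\in J_i$, then there is a set at which all the $Q_i$ are nonzero.*

*Proof.* Let $p_i$ be the characteristic of the field of $Q_i$. Put $\pi_0=1$ and $\pi_{a+1}=(kr+1)(\pi_a!)^k$. Some interval $(\pi_a,\pi_{a+1}]$ with $0\le a\le r$ contains no $p_i$. Set $\Lambda=(\pi_a!)^k$ and $M=(kr+1)\Lambda$. Call $i$ *small* if $0<p_i\le\pi_a$, and *large* otherwise. For large $i$, either $p_i=0$ or $p_i>M$.

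Colour a set by the values of the small $Q_i$ and by which large $Q_i$ vanish. Both $M$ and the number of colours are bounded in terms of $k$ and $r$. For $\gamma$ large enough we may therefore shrink each $J_i$ to size $M$, so that the colour of $X$ depends only on its *count vector* $z=(|X\cap J_l|)_{l\le r}$. Let $e_i$ be the $i$th unit vector.

For small $i$, the coefficient of a monomial of $Q_i$ now depends only on its count vector. So $Q_i(X)$ is a linear combination of products $\prod_l\binom{z_l}{u_l}$ with all $u_l\le k$. By Lucas' theorem it has period $p_i^k$ in each coordinate, and is thus nonzero whenever $z\equiv e_i\pmod{p_i^k}$. The Chinese remainder theorem gives $z^0\in\{1,\dots,\Lambda\}^r$ satisfying these congruences for all small $i$. They then hold throughout the grid
$$\Gamma=z^0+\Lambda\{0,\dots,kr\}^r\subseteq\{1,\dots,M\}^r.$$

For large $i$, fix $j_i\in J_i$, and average $Q_i$ over the sets that contain $j_i$ and have count vector $z$. The divisions involved are by products of positive integers at most $M$, so they are valid in the field. The average is a polynomial $\bar Q_i(z)$ of degree at most $k$, and $\bar Q_i(e_i)=Q_i(\{j_i\})\ne0$. The $kr+1$ values of each coordinate of $\Gamma$ are distinct in the field. By the Schwartz–Zippel lemma [19], $\bar Q_i$ vanishes on at most a fraction $k/(kr+1)$ of $\Gamma$.

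Hence some $z\in\Gamma$ has $\bar Q_i(z)\ne0$ for all large $i$. Each large $Q_i$ is nonzero on some set with count vector $z$, and therefore on all of them. Any such set proves the lemma. □

## Proof of Theorem 1

If no small $B$ exists, then every small subset of $W$ lies in a set $S\subseteq W$ with $f(S)<f(W)$. We shall choose such an $S$ and repair it, so that it enters $\mathcal F$, inside many disjoint regions. A repair may cost far more than $f(W)-f(S)$. However, up to a small error, it costs only a constant times what is saved by deleting the region from $S$. So we repair in the cheapest regions and pay by deleting the others.

*Preparation.* Each field is a vector space over its prime field. Compose $Q_i$ with a linear map to the prime field that is nonzero at $Q_i(W)$, and multiply together the polynomials over the same prime field. This replaces $\mathcal F$ by a subfamily containing $W$, defined by at most $r$ polynomials of degree at most $kr$. After renaming $k$ and $r$, we may assume that the fields are pairwise different prime fields. We may also assume that $N=W$ and $f(W)=0$. Put
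$$h=2k^2r\,\gamma(k,r),\qquad b=\beta(k,h)+kh^2,\qquad L=(2h+3)b,\qquad D=(kh+1)(b+L).$$
Split $\{1,\dots,h\}$ into $r$ groups of equal size, and write $P_j=Q_i$ when $j$ is in the $i$th group.

Let $\mathrm{cl}(B)$ be the smallest closed set containing $B$. By Lemma 6,
$$\sigma(B):=-\min\{f(S):B\subseteq S\subseteq W\}=-f(\mathrm{cl}(B))\ge0.$$
Suppose, for a contradiction, that $\sigma(B)>0$ whenever $|B|\le D$. We construct a member of $\mathcal F$ on which $f$ is negative.

*Step 1: two lattices.* Let $\mathcal L_B$ consist of all unions of one or more closed sets containing $B$. It is a lattice containing $W$, in which $\langle\emptyset\rangle=\mathrm{cl}(B)$ and $\langle\{v\}\rangle=\mathrm{cl}(B\cup\{v\})$. It shrinks as $B$ grows.

A *sunflower* in a lattice $\mathcal L$ is a list of members $(Z;U_1,\dots,U_h)$ with $U_i\cap U_j=Z$ for $i\ne j$. We allow $U_j=Z$. Its *value* is
$$\sum_{j=1}^h\deg(P_j,\mathcal L[Z,U_j]).$$
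Let $\Phi(B)$ be the largest value of a sunflower in $\mathcal L_B$. The sunflower with all sets equal to $W$ has value zero, so $0\le\Phi(B)\le kh$. Moreover, $\Phi$ does not increase as $B$ grows.

Start with $B_0=\emptyset$. For $l=0,\dots,kh$, let $\tau_l$ be the minimum of $\sigma(B_l\cup Y)$ over $|Y|\le b$. Take a set $B_l\cup Y$ attaining it, and keep adding an element as long as some element lowers $\sigma$ by more than $\tau_l/L$. This stops after at most $L$ additions; call the result $B_{l+1}$. All these sets have size at most $D$, so $\tau_l>0$.

For some $l$ we have $\Phi(B_l)=\Phi(B_{l+1})$. Write
$$B=B_l,\quad B'=B_{l+1},\quad\mathcal L=\mathcal L_B,\quad\mathcal L'=\mathcal L_{B'},\quad\tau=\tau_l,\quad\eta=\frac{\tau}{2h+3}.$$
Define the cost $c(X)=f(X)+\sigma(B')$. On the supersets of $B'$ it is nonnegative and submodular, so (1) holds there. The stopping rule says that $c(\mathrm{cl}(B'\cup\{v\}))\le\tau/L=\eta/b$ for every $v$. Hence
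$$c(\langle Y\rangle_{\mathcal L'})\le|Y|\,\eta/b\quad\text{for all }Y.\tag{2}$$

*Step 2: a cheap sunflower.* Take a sunflower $(\tilde Z;\tilde U_1,\dots,\tilde U_h)$ of largest value in $\mathcal L'$. By Lemma 5(a), for each $j$ there is $\tilde R_j\subseteq\tilde U_j$, of rank at most $k$ in $\mathcal L'$, such that $P_j$ has the same degree on $\mathcal L'[\tilde Z,\tilde Z\cup\tilde R_j]$ as on $\mathcal L'[\tilde Z,\tilde U_j]$.

Apply Lemma 8 in $\mathcal L'$ to $\tilde Z$ and the $\tilde R_j$, with $Z_0=\bigcup_{i<j}(\tilde R_i\cap\tilde R_j)$. Call the resulting set $Z$, and put $U_j=Z\cup\tilde R_j$ and $U=\bigcup_jU_j$. Then $(Z;U_1,\dots,U_h)$ is again a sunflower of largest value in $\mathcal L'$. With $\rho_j=\deg(P_j,\mathcal L'[Z,U_j])$ we therefore have $\rho_j\ge0$ and
$$\sum_j\rho_j=\Phi(B')=\Phi(B).\tag{3}$$
By (1) and (2), $c(Z)\le\big(\beta(k,h)+kh(h-1)\big)\eta/b$. Consequently
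$$c\le\eta\ \text{ on }Z,\text{ on }U,\text{ on every }U_j,\text{ and on every }Z\cup\langle\{v\}\rangle_{\mathcal L'}.\tag{4}$$

*Step 3: the set to be repaired.* For $\theta\ge\eta$, let $\mathcal M_{j,\theta}$ be the lattice generated by the members of $\mathcal L[Z,U_j]$ of cost at most $\theta$. By (4) it contains $\mathcal L'[Z,U_j]$. It grows with $\theta$ and eventually equals $\mathcal L[Z,U_j]$. Lemma 9, applied to this chain with $\mathcal K_0=\mathcal L'[Z,U_j]$, gives $Y_j\subseteq U_j$ with $|Y_j|\le k$ such that
$$\deg(P_j,\mathcal M_{j,\theta}[Z,A])\ge\rho_j\quad\text{whenever }\theta\ge\eta\text{ and }Y_j\subseteq A\in\mathcal M_{j,\theta}.\tag{5}$$

Let $R_j=\langle Y_j\rangle_{\mathcal L}\subseteq U_j$. For large $\theta$, (5) gives $\deg(P_j,\mathcal L[Z,Z\cup R_j])\ge\rho_j$. Apply Lemma 8 again, now in $\mathcal L$ and with $Z_0=Z\cap\bigcup_jR_j$. We obtain $Y_0$ and $Z'=Z_0\cup\langle Y_0\rangle_{\mathcal L}\subseteq Z$ such that
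$$\deg(P_i,\mathcal L[Z',Z'\cup R_i])\ge\rho_i\quad\text{for all }i.$$

Fix $j$. For $i\ne i'$ we have $R_i\cap U_{i'}\subseteq R_i\cap Z\subseteq Z'$. So $U_j$ and the sets $Z'\cup R_i$, $i\ne j$, form a sunflower in $\mathcal L$ with common part $Z'$. Its value is at most $\Phi(B)$, and (3) yields
$$\deg(P_j,\mathcal L[Z',U_j])\le\rho_j.\tag{6}$$

Now let $S=\mathrm{cl}(B\cup Y_0\cup Y_1\cup\dots\cup Y_h)$. This set belongs to $\mathcal L$ and contains $Z'$. At most $b$ elements were added to $B$ before taking the closure, so
$$f(S)\le-\tau.\tag{7}$$

*Step 4: one repair in each region.* Put $A_j=Z\cup(S\cap U_j)$ and $\theta_j=c(A_j)$. We claim that there is $X_j$ with
$$Z\subseteq X_j\subseteq A_j,\qquad P_j(X_j\cap S)\ne0,\qquad c(X_j)\le2k^2(\theta_j+\eta).\tag{8}$$

Let $\theta=\theta_j+\eta$ and $\mathcal K=\mathcal M_{j,\theta}[Z,A_j]$. Since $Y_j\subseteq A_j\in\mathcal M_{j,\theta}$, (5) gives $\deg(P_j,\mathcal K)\ge\rho_j$.

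For $X\in\mathcal K$, both $X$ and $X\cap S$ lie in $\mathcal L[Z',U_j]$. On that lattice, (6) lets us represent $P_j$ by a polynomial of degree at most $\rho_j$. As $X\setminus S=Z\setminus S$, only monomials meeting $Z\setminus S$ contribute to $P_j(X)-P_j(X\cap S)$. The variables of $Z$ equal one throughout $\mathcal K$, so this difference has degree less than $\rho_j$ on $\mathcal K$. (If $\rho_j=0$ it vanishes.) It follows that $X\mapsto P_j(X\cap S)$ does not vanish on $\mathcal K$.

The lattice $\mathcal K$ is generated by the intersections of $A_j$ with the generators of $\mathcal M_{j,\theta}$. These have cost at most $2\theta$, as do $Z$ and $A_j$. Lemma 10 now gives (8).

*Step 5: paying for the repairs.* Each group has $2k^2\gamma$ indices, where $\gamma=\gamma(k,r)$. In the $i$th group let $J_i$ consist of the $\gamma$ indices with the smallest $\theta_j$. By (8),
$$\sum_{j\in J_1\cup\dots\cup J_r}c(X_j)\le\sum_{j=1}^h(\theta_j+\eta).$$

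For $J\subseteq\bigcup_iJ_i$ put $X_J=Z\cup\bigcup_{j\in J}X_j$. The sets $X_j\setminus Z$ are pairwise disjoint, so $J\mapsto Q_i(X_J\cap S)$ is a polynomial of degree at most $k$. By (8) it is nonzero at every singleton of $J_i$. Lemma 11 gives $J$ such that $X=X_J$ satisfies $X\cap S\in\mathcal F$. By (1) and (4),
$$c(X)\le(h+1)\eta+\sum_{j=1}^h\theta_j.\tag{9}$$

Let $A=Z\cup(S\cap U)$ and $H_j=A\cup U_1\cup\dots\cup U_j$, with $H_0=A$. Then $H_{j-1}\cap U_j=A_j$, so submodularity and (4) give $c(H_j)+\theta_j\le c(H_{j-1})+\eta$. Summing over $j$, and using $c(H_h)\ge0$,
$$\sum_{j=1}^h\theta_j\le c(A)+h\eta.\tag{10}$$
By (9) and (10), $f(X)-f(A)\le(2h+1)\eta$. Also
$$f(S\cap U)\le f(S)+c(U)-c(S\cup U)\le f(S)+\eta.$$

Finally, $X$ and $S\cap U$ have union $A$ and intersection $X\cap S$. Using (7),
$$f(X\cap S)\le f(S\cap U)+f(X)-f(A)\le-\tau+(2h+2)\eta<0.$$
Since $X\cap S\in\mathcal F$, this contradicts the hypothesis on $W$. □

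## Difficult side objectives

Call $g:\mathbb Z^q\to\mathbb Q\cup\{\infty\}$ *piecewise linear with modulus $m$* if each residue class of $\mathbb Z^q$ modulo $m$ splits into finitely many pieces of the following kind. A piece consists of the points of the class in a rational polyhedron, and on it $g$ is a rational affine function or is $\infty$. This covers absolute values, maxima and minima of affine functions, rounded quotients by constants, and every Boolean combination of linear inequalities and congruences used as a constraint.

Call such a $g$ *nearly periodic* if, for all $a\in\mathbb Z^q$ and $v\in m\mathbb Z^q$, the function $j\mapsto g(a+jv)$ on $\mathbb Z$ attains its minimum, possibly $\infty$, at all but finitely many $j$. For $q=1$ this says that $g$ is obtained from a function of period $m$ by raising finitely many values.

**Lemma 12.** *If $g$ is piecewise linear and not nearly periodic, then Min Cut$(g)$ is strongly NP hard, even with $w=0$.*

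*Proof.* We reduce from Set Splitting [7]. Given $M$ sets, each of size two or three, it asks whether the ground set has a bipartition that splits all of them.

Take a progression on which near periodicity fails. Each piece meets it in an interval, so far out in each direction $g$ is affine or $\infty$. We claim that there are $a,v$, with entries $O(M)$, such that
$$g(a)<g(a+jv)\quad\text{for }1\le j\le2M.$$
If $g$ is affine and nonconstant in one direction, take $2M+1$ consecutive points there, starting from the one of least value. Otherwise $g$ is eventually constant in both directions, and one of the two constants exceeds its minimum on the progression. Start from the last minimizer in that direction.

Use the ground set as nodes. Put a triangle on each set of size three and two parallel edges on each set of size two, and give each of these edges $d_e=-v$. Parallel edges can be merged by adding their vectors. Add nodes $s,t$, joined by an edge with $d_e=a+2Mv$. An $s$-$t$ cut that leaves $u$ sets unsplit has $d(\delta(S))=a+2uv$. So the optimum is $g(a)$ exactly when all the sets can be split. □

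In [12], forcing $r$ given pairs of nodes apart costs only a factor $2^{O(r)}$. One might hope for the same with $r$ polynomial conditions, but this is unlikely.

**Lemma 13.** *Min $s$-$t$ Cut with nonnegative weights and $r$ conditions $d_i(\delta(S))\ne0$ is W[1] hard with parameter $r$.*

*Proof.* We reduce from Multicoloured Clique [5], on a graph $H$ with $\kappa\ge2$ colour classes. Take nodes $s$, $t$, and one node for each vertex and each edge of $H$. For $s\in S$ and $t\notin S$, with incidence vector $x$, let
$$\psi(S)=\sum_{v\in V(H)}x_v+(\kappa+1)\sum_{e\in E(H)}\ \sum_{v\in e}x_e(1-x_v).$$
We have $2x(1-y)=|x-y|+x-y$ for $x,y\in\{0,1\}$. Linear terms can be represented by edges to $t$ or to $s$, according to their sign. So, up to an additive constant, $\psi$ is a cut function with nonnegative weights.

For each pair of colours impose one condition. Its weighting is $1$ on the edges $\{e,t\}$ with $e$ joining these colours, and $0$ elsewhere; missing edges are added with $w=0$. The condition says that $S$ contains such an $e$. A set satisfying all $\binom\kappa2$ conditions with $\psi(S)\le\kappa$ exists exactly when $H$ has a multicoloured clique. □

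## The border line

Lemma 12 turns out to be the only obstruction.

**Lemma 14.** *If $g$ is piecewise linear and nearly periodic, then $S\mapsto g(d(\delta(S)))$ is $(k,r)$-tame, where $k$ and $r$ depend only on $g$.*

*Proof.* Each piece is a finite union of *linear sets* $a+\mathbb Nv_1+\dots+\mathbb Nv_l$, with all $v_i\in m\mathbb Z^q$ [8]. Fix such a decomposition. Near periodicity rules out a nonzero slope along any $v_i$, so $g$ is constant on each linear set.

Let $z$ satisfy $g(z)<\infty$, let $R$ be its residue class, and put $\Omega=\{y\in R:g(y)>g(z)\}$. Then $\Omega$ is a union of some of the linear sets. By near periodicity, a progression with step in $m\mathbb Z^q$ that has infinitely many terms in $\Omega$ lies wholly in $\Omega$.

Consider a linear set contained in $\Omega$. Taking the $v_i$ in turn, we see that $\Omega$ contains $a+\mathbb Zv_1+\dots+\mathbb Zv_l$. If $y\in R$ lies in the affine hull of this set, then the progression $a+\mathbb Z(y-a)$ has infinitely many terms in it, so $y\in\Omega$. In particular, $z$ is not in the hull. Choose a rational affine function $\lambda$ that vanishes on the hull but not at $z$.

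The conditions $d(\delta(S))\equiv z\pmod m$, together with $\lambda(d(\delta(S)))\ne0$ for each of these boundedly many $\lambda$, hold when $d(\delta(S))=z$. They imply $g(d(\delta(S)))\le g(z)$. By Lemma 3 they define a $(k,r)$-family, with $k$ and $r$ bounded in terms of $g$. □

Theorem 4 and Lemmas 12 and 14 together give the classification.

**Theorem 15.** *Fix $q$ and a piecewise linear $g:\mathbb Z^q\to\mathbb Q\cup\{\infty\}$. If $g$ is nearly periodic, then Min Cut$(g)$ is polynomially solvable on every nearly positive class of graphs. Otherwise it is strongly NP hard, even with $w=0$.*

Thus on the second weight of a cut we may impose a fixed congruence, or forbid a fixed list of values. Prescribing a value or a bound is NP hard.

What remains unresolved is the size of $D(k,r)$. Lemma 13 shows that the exponent of the running time must grow with $r$ unless FPT = W[1]. Over one field $D=kr$ suffices, whereas our general bound comes from Ramsey numbers and gives no practical algorithm. We do not know the true order of growth.

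## Applications

*1. Cuts with a prescribed number of edges modulo $m$.* Fix $m$ and a nearly positive class of graphs. By Lemma 3 and Theorem 4, a minimum cut with $|\delta(S)|\equiv a\pmod m$ can be found in polynomial time. For $m=2$ the condition is linear, since $|\delta(S)|$ has the parity of the degree sum of $S$. For larger $m$ it is in general quadratic. At the same time we may prescribe $|S|$ modulo $m$, impose such congruences on a fixed number of edge colours, and forbid a fixed number of values of other weights. Forbidding the values already found gives, for fixed $r$, the $r$ values of a second weight that can be attained most cheaply.

*2. Rounded cut inequalities.* Let $C$ be a fixed positive integer, let $d$ be integer edge demands, and let $x$ be rational edge capacities. Consider the rounded form of the cut domination question of [12]: is
$$x(\delta(S))\ge\big\lceil d(\delta(S))/C\big\rceil\quad\text{for all }S\,?$$
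The slack is $w(\delta(S))+g(d(\delta(S)))$, where $w=x-d/C$ and $g(z)=z/C-\lceil z/C\rceil$ has period $C$. A most violated inequality can therefore be found in polynomial time whenever the edges with $Cx_e<d_e$ have matching number $O(\log n)$. The demand graph itself may be dense.

Placing the demands on the star of a depot and halving $x$ gives the rounded capacity inequalities of vehicle routing. A polynomial separation algorithm for them was announced in [12], but the general problem was later shown to be NP hard [6]. For integer demands and each fixed capacity, it is polynomial.

*3. Difference constraints with polynomial congruences.* Consider minimizing a linear function over the integer vectors satisfying finite integer bounds and constraints $x_u-x_v\le b_{uv}$ with integer right-hand sides. Add a fixed number of polynomial congruences in $x$, of fixed degree and modulus. The case of one linear congruence modulo a prime power is treated in [15].

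Let $x^0$ be an integer optimum without the congruences, and let $x$ be an optimum with them. Write $x-x^0$ as the sum of the incidence vectors of the sets $\{v:x_v-x_v^0\ge l\}$ and the negated incidence vectors of the sets $\{v:x_v-x_v^0\le-l\}$, for $l\ge1$. These terms agree in sign on each coordinate and on each difference of two coordinates. So adding any subcollection of them to $x^0$ preserves the linear constraints, and each term has nonnegative cost.

By Lemmas 3 and 7, some subcollection of bounded size already satisfies the congruences. Hence there is an optimum within a constant distance of $x^0$ in each coordinate. Encode each coordinate in this range by threshold variables. The linear constraints become implications and fixed values, which large submodular penalties enforce. Theorem 2 then solves the problem in polynomial time.
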